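# A universal $1/t$ scaling law in SGD learning of shallow neural networks with a free second layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a teacher network $f_*(x)=\sum_q a_q\,\sigma(e_q\cdot x)$ on Gaussian inputs in $\mathbb R^d$, with orthonormal features, coefficients $a_q\propto q^{-\beta}$ for some $\beta>1/2$, and an activation of information exponent $k\ge3$. Ren, Nichani, Wu and Lee proved that the loss of online SGD decays as $t^{-(2-1/\beta)}$ when $\sigma$ is even and the student's output weights are tied to the norms of its input weights. We ask whether this exponent comes from the teacher or from the tie.

When the output weights are free parameters and both layers are trained together, we prove that the loss is $(1\pm\varepsilon)K d^{k-1}/t$ with $K$ explicit. This holds for every $\beta>1/2$ if $\sigma$ is odd, and for every $\beta>1$ if $\sigma$ is even. For even $\sigma$ and $\beta<1$ the exponent $2-1/\beta$ survives. The new law is a collective effect: the unlearned features jointly set the speed at which each of them is learned. Both widths may grow polynomially in $d$. We assume that the power law starts at an index that is at least polylogarithmic in the student width.

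## 1 Introduction

A network that learns one direction from Gaussian data can spend a long time on a plateau and then learn abruptly. The length of the plateau is governed by the *information exponent* $k$, the lowest degree in the Hermite expansion of the activation [BGJ21]. A popular explanation of smooth scaling laws adds up many such curves. Each skill is acquired at a time set by its own strength, so a power law in the strengths becomes a power law in the loss [MLGT23, NFL+24].

Ren, Nichani, Wu and Lee [RNWL25] proved this picture for a two-layer teacher with orthonormal features and coefficients $a_p\asymp p^{-\beta}$. They train the 2-homogeneous student $\sum_j\|v_j\|^2\sigma(v_j\cdot x/\|v_j\|)$, which we call *tied*. For even $\sigma$ with $k>2$, feature $p$ emerges at time $\tilde\Theta(d^{k/2-1}/a_p)$, and the loss decays as $t^{-(2-1/\beta)}$. The same exponent holds for the quadratic activation [BEVW25], so it is tempting to regard it as a property of the teacher.

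A remark in [RNWL25] suggests that the proof strategy should extend to separately trained output weights. We ask whether the scaling law extends too. There are three obstacles.

- **Coupled skills.** A free output weight relaxes to the correlation of its neuron with the whole residual, and it multiplies the first-layer gradient. Every unlearned feature therefore affects the learning of every other one at leading order.
- **No greedy rule.** For the tied student, the matching of students to teachers can be read off the initialization. Here each neuron moves at its own speed, which depends on when earlier features were learned.
- **Compounding errors.** An error in one emergence time changes all later ones. A stage-by-stage analysis loses a factor at each stage, and so needs $d$ to be exponential in the teacher width.

### 1.1 Our Contributions

We analyze the student $\sum_j b_j\sigma(w_j\cdot x)$ with unit vectors $w_j$ and *free* weights $b_j$. Both layers are trained at once by online SGD on the squared loss.

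**Theorem (informal).** *Let the teacher and student widths be small powers of $d$. If $\sigma$ is odd and $\beta>1/2$, or $\sigma$ is even and $\beta>1$, then feature $p$ emerges at time $\tilde\Theta\big(d^{k-1}/(p\,a_p^2)\big)$, and $\mathcal L(t)=(1\pm\varepsilon)K d^{k-1}/t$ with $K$ explicit.*

The table compares the two students, ignoring logarithms.

| Student | Regime | Emergence time of feature $p$ | Loss exponent |
|---|---|---|---|
| tied [RNWL25] | $\sigma$ even | $d^{k/2-1}/a_p$ | $2-1/\beta$ |
| free | $\sigma$ even, $\beta<1$ | $d^{k-1}/(\lVert a\rVert_1a_p)$ | $2-1/\beta$ |
| free | $\sigma$ even, $\beta>1$ | $d^{k-1}/(p\,a_p^2)$ | $1$ |
| free | $\sigma$ odd | $d^{k-1}/(p\,a_p^2)$ | $1$ |

To our knowledge, these are the first scaling laws for this teacher under joint training with a free second layer. They also identify the leading constant, which the tied law of [RNWL25] leaves undetermined. The proof has two main ingredients.

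- *A race of clocks.* We reduce training to one scalar clock per student neuron, and show that the clocks synchronize.
- *Polynomial stability.* The race is discontinuous and singular at every emergence. We show that it nevertheless amplifies perturbations only polynomially in the width.

**Organization.** Section 2 states the results and Section 3 explains the mechanism. Appendix A discusses related work, and Appendices B–F contain the proofs.

## 2 Problem Setting and Main Results

### 2.1 Setting and Algorithm

**Assumption 2.1 (Link function).** The function $\sigma$ is $C^2$, and $\sigma,\sigma',\sigma''$ grow at most polynomially. In the orthonormal Hermite basis, $\sigma=\sum_{i\ge k}\hat\sigma_ih_i$ with $k\ge3$, $\hat\sigma_k\ne0$ and $\sum_i\hat\sigma_i^2=1$. Finally, $\sigma(-s)=(-1)^k\sigma(s)$.

**Architecture.** Let $x\sim\mathcal N(0,I_d)$ and $Q=\{p_0,\dots,P\}$. By rotational invariance we take the teacher directions to be coordinate vectors. The teacher and the student are
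$$f_*(x)=\sum_{q\in Q}a_q\sigma(e_q\cdot x),\qquad f(x)=\sum_{j=1}^m b_j\sigma(w_j\cdot x),\quad w_j\in\mathbb S^{d-1}.$$
Here $a_q=q^{-\beta}/Z$, and $Z$ is chosen so that $\sum_Qa_q^2=1$. We use the same formula for $a_p$ at real $p>0$. The population loss is $\mathcal L=\frac12\mathbb E(f-f_*)^2$. We identify the neurons $(b,w)$ and $((-1)^kb,-w)$, which compute the same function.

**Algorithm.** The $w_j(0)$ are independent and uniform on the sphere, and the $b_j(0)\in[-1,1]$ are arbitrary. Each step draws a fresh $x$, sets $l=\frac12(f(x)-f_*(x))^2$, and updates
$$b_j\leftarrow b_j-\lambda\eta\,\partial_{b_j}l,\qquad w_j\leftarrow\frac{w_j-\eta(I-w_jw_j^\top)\nabla_{w_j}l}{\|w_j-\eta(I-w_jw_j^\top)\nabla_{w_j}l\|}.$$
The ratio $\lambda$ of the two learning rates may be, for instance, $1$. *Time $t$* means step $\lfloor t/\eta\rfloor$.

### 2.2 Emergence Times of SGD Learning

Let $\mu_n$ be the $n$-th moment of $\mathcal N(0,1)$, and put
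$$\ell=2\log m,\qquad \kappa=\frac k{k-2},\qquad \gamma=\kappa\mu_{2k-2},\qquad t_0=\frac{d^{k-1}}{k(k-2)\hat\sigma_k^4}.$$
Define
$$T(p)=t_0\times\begin{cases}\dfrac{\beta}{\gamma}\cdot\dfrac1{p\,a_p^2},& k\text{ odd},\\[3mm] \dfrac{\beta(\beta-1)}{(2\beta-1)\mu_k\ell^{k/2-1}}\cdot\dfrac1{p\,a_p^2},&k\text{ even},\ \beta>1,\\[3mm] \dfrac1{\mu_k\ell^{k/2-1}}\cdot\dfrac1{\|a\|_1a_p},&k\text{ even},\ \beta<1.\end{cases}$$

**Theorem 2.2 (Main theorem).** *Fix $\sigma$, $\varepsilon\in(0,1/2)$ and $\beta>1/2$, with $\beta\ne1$ if $k$ is even. There are $c_0,C_0>0$ with the following property. Suppose that $m\ge C_0$ and*
$$(\log m)^{10k}\le p_0\le c_0P,\qquad P\le m^{c_0},\qquad d\ge m^{C_0},\qquad \eta\le d^{-C_0},\qquad 1/m\le\lambda\le m .$$
*Then with probability at least $1-m^{-c_0}$, the following hold at time $T(p)$, simultaneously for all $p\in[p_0\log^{C_0}m,\ c_0P]$.*

*(a) **(Convergence).** For every $q\in Q$ with $q\le(1-\varepsilon)p$, exactly one student satisfies $\|w_j-e_q\|+|b_j-a_q|\le d^{-1/2}$.*

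*(b) **(Sharp transition).** For every $q\in Q$ with $q\ge(1+\varepsilon)p$, all students satisfy $|w_j\cdot e_q|\le d^{-1/3}$.*

*(c) **(Loss value).** $\mathcal L=(1\pm\varepsilon)\dfrac{p\,a_p^2}{2(2\beta-1)}$.*

*The same conclusions hold for population gradient flow.*

We note two features of the theorem.

- Taking $\eta=d^{-C_0}$ gives polynomial sample complexity. If $P$ is a small power of $d$ and $p_0$ is polylogarithmic, the loss falls by a power of $d$ over the stated range.
- The emergence times do not depend on $\lambda$ or on $b_j(0)$.

### 2.3 Neural Scaling Laws

Eliminating $p$ gives the learning curve.

**Proposition 2.3 (Scaling laws).** *On the event of Theorem 2.2, the following hold for $T(p_0\log^{C_0}m)\le t\le T(c_0P)$.*

*(a) If $k$ is odd, then*
$$\mathcal L(t)=(1\pm\varepsilon)\,\frac{\beta}{2(2\beta-1)\,k^2\,(2k-3)!!\,\hat\sigma_k^4}\cdot\frac{d^{k-1}}t .$$

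*(b) If $k$ is even and $\beta>1$, then*
$$\mathcal L(t)=(1\pm\varepsilon)\,\frac{\beta(\beta-1)}{2(2\beta-1)^2\,k(k-2)\,(k-1)!!\,\hat\sigma_k^4}\cdot\frac{d^{k-1}}{(2\log m)^{k/2-1}\,t}.$$

*(c) If $k$ is even and $\beta<1$, then*
$$\mathcal L(t)=\frac{1\pm\varepsilon}{2(2\beta-1)Z^2}\left(\frac{\mu_k\ell^{k/2-1}\|a\|_1\,t}{Z\,t_0}\right)^{-(2-1/\beta)}.$$

**Remark.**

- For even activations the exponent saturates at $1$. For odd activations it is always $1$, and the constant does not depend on either width.
- A larger exponent does not mean faster training. The prefactor $d^{k-1}$ makes the free student slower than the tied one throughout our range.
- Two hypotheses are stronger than in [RNWL25]. First, the power law starts at $p_0\ge\operatorname{polylog}m$. After relabeling this is the Zipf–Mandelbrot law $a_p\propto(p_0+p)^{-\beta}$, to which their optimization theorem also applies. Second, our student is polynomially wider than the teacher. We have not optimized the step size.

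## 3 Overview of Proof Ideas

Apart from Definition 3.1, this section is heuristic.

### 3.1 The Idealized Learning Dynamics

Let $U$ be the set of unlearned teachers. Consider a student that has not aligned with any teacher, and write $y_q=\sqrt d\,w\cdot e_q$. Its output weight quickly relaxes to $b\approx\hat\sigma_k^2d^{-k/2}\sum_Ua_qy_q^k$. In the time $\tau=t/t_0$, whose derivatives we denote by a prime, its first layer then obeys
$$y_q'=\frac{a_qy_q^{k-1}}{k-2}\,u',\qquad\text{where}\quad u'=\sum_{r\in U}a_ry_r^k .$$
So $y_q^{2-k}+a_qu$ is conserved, and the single *clock* $u$ determines all coordinates of the neuron.

**Definition 3.1 (The race).** Given independent standard Gaussians $z_{jq}$, let $\chi_{jq}(u)=a_qz_{jq}^{k-2}u$. Where $\chi_{jq}(u)<1$, let
$$y_{jq}(u)=z_{jq}\big(1-\chi_{jq}(u)\big)^{-1/(k-2)},\qquad\phi_{jq}(u)=a_q\,y_{jq}(u)^k,\qquad F_j(u,U)=\sum_{q\in U}\phi_{jq}(u).$$
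Initially all students are *waiting*, all clocks $u_j$ are zero, and the set of *alive* teachers is $U=Q$. A waiting student follows $u_j'=F_j(u_j,U)$. When $\chi_{jq}(u_j)$ reaches $1$ for some $q\in U$, student $j$ *captures* teacher $q$, and both are removed.

**A single task.** If teacher $p$ were alone, a student would capture it at $\tau=1/((\kappa+1)a_p^2z^{2k-2})$. Adding up single-task curves would therefore predict the exponent $1-1/(2\beta)$. This is wrong in all three cases of Proposition 2.3.

**Many tasks.** Expanding $F_j$ in $u$ gives
$$u_j'\approx\sum_{q\in U}a_qz_{jq}^k+\kappa\,u_j\sum_{q\in U}a_q^2z_{jq}^{2k-2}.$$
Teacher $p$ is captured when the clocks are about $1/a_p$, up to logarithms.

For even $k$ the first sum dominates, and $u'\approx\mu_k\sum_Ua_q$. If $\beta>1$, this speed is of order $p\,a_p$, so the capture occurs at $\tau\approx1/(p\,a_p^2)\asymp1/\mathcal L$. If $\beta<1$, the speed is nearly constant, and we recover the tied exponent.

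For odd $k$ the first sum is centered and only starts the clock. The second sum gives $(\log|u|)'\approx2\gamma\mathcal L$. Since $\mathcal L$ is a negative power of $|u|$, we get $\mathcal L'\propto-\mathcal L^2$, whatever that power is.

### 3.2 The Gradient Flow Dynamics

Once a coordinate $y_{jq}$ becomes large, student $j$ fits teacher $q$ in negligible time and removes it from the residual. This is the deflation mechanism of [GRWZ21, RNWL25]. It requires that no second student arrive almost simultaneously. In the race, a leave-one-out argument rules out such near-ties.

To transfer this fact to the network, we must follow every capture time to a precision finer than the gaps between captures. We group the captures into $O(\log P)$ blocks of comparable teacher index. Within a block, the map from earlier timing errors to later ones is a contraction in $\ell^2$. Each block therefore costs a constant factor, and the total amplification is polynomial.

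### 3.3 Online Stochastic Gradient Descent

The flow analysis tolerates an arbitrary forcing term of size $d^{-2k}$. SGD with a polynomially small step, interpolated over blocks of steps, is a flow with such a forcing term.

## 4 Conclusion

The exponent $2-1/\beta$ depends on how the student is parameterized. With a free second layer, features still emerge one at a time. However, their emergence times are set by the whole unlearned tail, and in two of the three regimes the teacher's exponent drops out of the decay rate.

Our proof does not cover $p_0=1$, where the first few captures are driven by individual teachers and the clocks are not yet synchronized. We expect the same late-time laws there. It is also open whether they hold for $m\asymp P$ and at the largest stable step size.

## A Additional Related Works

**Theory of scaling laws.** Optimal sample-size exponents for power-law teachers are studied in [DKLM26, NB26]. Our exponents concern training time at a fixed step size. In linear networks, feature learning and depth can change the time exponent [BAP24, WKT26]. An exponent close to $1$, insensitive to the data, was observed numerically in a toy model of superposition [CCLG26]. Our features are orthogonal, so the mechanism is different.

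**Learning shallow neural networks.** Earlier analyses of wide orthogonal or nearly orthogonal teachers use layer-wise training [OSSW24, RL24], tied weights [RNWL25, ZXDF26], or fixed output weights [ZBG26]. The greedy matching rule comes from [BGP24].

Trainable output weights have been analyzed for single-index teachers [BBSS22, BMZ23, GM26]. It is known that fitting the readout faster than the directions effectively doubles the information exponent, which gives the time scale $d^{k-1}$ [BBSS22, BBP23]. What is new here is the dependence on the feature index, and the resulting laws. The picture of dormant neurons competing to become active also appears, for vanishing initialization, in [K+25].

## B Structure of Gradient and Initialization

**Conventions.** We fix a small constant $\rho=\rho(\sigma,\beta,\varepsilon)$ and assume $P\le m^{\rho^2}$ and $p_0\le\rho P$. The constants $c$, $C$ and those in $O(\cdot)$ depend on $\sigma$ and $\beta$, but not on $\rho$. The width $m$ is large in terms of $\rho$, and $o(1)$ refers to $m\to\infty$. The notation $O_*(\cdot)$ hides a power of $m$ whose exponent may depend on $\rho$. We write $\omega=d^{-1/2}$ and $w_{jq}=w_j\cdot e_q$.

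### B.1 Population Gradient

Let $g(s)=\sum_i\hat\sigma_i^2s^i$, so that $\mathbb E\,\sigma(w\cdot x)\sigma(w'\cdot x)=g(w\cdot w')$ for unit vectors. By Assumption 2.1, $g\in C^2[-1,1]$, $g(1)=1$, and
$$g(s)=\hat\sigma_k^2s^k(1+O(s^2)),\qquad g'(s)=k\hat\sigma_k^2s^{k-1}(1+O(s^2)),\qquad g''(s)=O(|s|^{k-2}).$$
Also $g'(s)\ge k\hat\sigma_k^2s^{k-1}$ for $s\ge0$. Population gradient flow is
$$\begin{aligned}\dot b_j&=\lambda(c_j-b_j),\qquad c_j:=\sum_qa_qg(w_{jq})-\sum_{j'\ne j}b_{j'}g(w_j\cdot w_{j'}),\\ \dot w_j&=b_j(I-w_jw_j^\top)\Big[\sum_qa_qg'(w_{jq})e_q-\sum_{j'\ne j}b_{j'}g'(w_j\cdot w_{j'})w_{j'}\Big].\end{aligned}\tag{B.1}$$

### B.2 Initialization

Write $w_j(0)=z_j/\|z_j\|$ with $z_j\sim\mathcal N(0,I_d)$, and run the race with the entries $z_{jq}$, $q\in Q$. Simultaneous captures are all carried out. Let $U^{(j)}(\tau)$ be the alive set in the race without student $j$. It is independent of row $j$, and it equals $U(\tau)$ as long as $j$ is waiting.

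- For even $k$, put $\xi_j=\Xi=1$, $\ \Lambda=\ell^{k/2-1}$, and $R_{jq}=z_{jq}^2$.
- For odd $k$, put $\xi_j=\mu_{2k}^{-1/2}\sum_Qa_qz_{jq}^k$, $\ \Xi=\sqrt\ell$, $\ \Lambda=\max\{\xi z^{k-2}:\xi^2+z^2=\ell\}$, and $R_{jq}=\xi_j^2+z_{jq}^2$.

In both cases $\Lambda\asymp\Xi\,\ell^{k/2-1}$. By homogeneity,
$$|\xi_jz_{jq}^{k-2}|\le\Lambda\,(R_{jq}/\ell)^{\lfloor(k-1)/2\rfloor}.\tag{B.2}$$
An entry is *large* if $z_{jq}^2>\rho\ell$.

**Lemma B.1 (Initialization).** *With probability at least $1-m^{-\rho/4}$, the following hold.*

*(a) For all $j$ and $q\ne r$, we have $R_{jq}+z_{jr}^2\le(1+\rho)\ell$ and $|z_{jq}|\ge m^{-3}$. Each row has at most $4/\rho$ large entries.*

*(b) For each $q$, more than $P$ students have $\xi_jz_{jq}^{k-2}\ge(1-C\rho)\Lambda$.*

*(c) For each $j$, each $V$ that is a value of $U^{(j)}$ or an interval of $Q$, and all integers $0\le i\le3$ and $1\le n\le4k$,*
$$\Big|\sum_{q\in V}a_q^i(z_{jq}^n-\mu_n)\Big|\le\ell^{2k+1}\Big(\sum_{q\in V}a_q^{2i}\Big)^{1/2}.$$

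*(d) If $k$ is odd, then $\|(z_{jq}^k)_{j\in J,\,q\le s}\|_{\rm op}\le\ell^k\sqrt s$ whenever $|J|\le s\le P$.*

*(e) We have $w_{jq}(0)/\omega=z_{jq}(1+O_*(\omega))$. There are orthonormal vectors $\nu_1,\dots,\nu_m$, orthogonal to all teachers, with $\|w_j(0)-\nu_j\|\le m^2\omega$.*

*Proof.* Except with probability $P/m$, every entry has $z_{jq}^2\le2\ell$. We may therefore truncate the entries symmetrically at this level.

(a), (b). For odd $k$, delete from $\xi_j$ the one or two terms indexed by $q$ and $r$. This changes $\xi_j$ by $o(1)$ and makes it independent of those entries. What remains is a sum of independent centered variables, bounded by $C\ell^{k/2}p_0^{-1/2}=o(\ell^{-1/2})$, with total variance $1-o(1)$. Kolmogorov's exponential bounds [LT91] state that such a sum exceeds $s\sqrt\ell$ with probability $e^{-(1+o(1))s^2\ell/2}=m^{-s^2+o(1)}$, for each fixed $s>0$. A Gaussian has the same tail.

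Hence, for either parity, a finite grid of thresholds shows that $R_{jq}+z_{jr}^2>(1+\rho)\ell$ has probability at most $m^{-1-\rho/2}$. We take a union bound over the at most $mP^2$ triples. A row has more than $4/\rho$ large entries with probability at most $(Pm^{-\rho})^{4/\rho}\le m^{-2}$. An entry is smaller than $m^{-3}$ in absolute value with probability at most $m^{-3}$.

For (b), the variables of a row exceed $\sqrt{1-\rho}$ times the values that attain $\Lambda$ with probability $m^{-1+\rho+o(1)}$. The rows are independent, so Chernoff's bound applies.

(c). Condition on $V$. The sum is a Gaussian polynomial $X$ of degree at most $4k$, so hypercontractivity gives $\|X\|_{2\ell}\le(2\ell)^{2k}\|X\|_2$. By Markov's inequality each bound fails with probability at most $m^{-4}$.

(d). A matrix of size at most $s\times s$, with independent centered entries bounded by $M$, has norm at most $CM(\sqrt s+h)$ with probability $1-2e^{-h^2}$ [Ver18, Theorem 4.4.5]. Take $M=(2\ell)^{k/2}$ and $h^2=2s\ell$, and sum over $J$ and $s$.

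(e). The first claim is Chebyshev's inequality for $\|z_j\|^2$. Project the $w_j(0)$ off the teacher space, which moves each by $O(\sqrt{P\ell}\,\omega)$. The Gram matrix $\Gamma$ of the projections has $\mathbb E\|\Gamma-I\|_F^2\le Cm^2/d$. Apply Markov's inequality, and let the $\nu_j$ be the columns of the polar factor. ∎

**Lemma B.2 (No near-ties).** *Let $\delta=m^{-3}$. With probability at least $1-1/m$, whenever a student makes a capture at a time $\tau$, every other student $j$ that is waiting just before $\tau$ has $\chi_{jq}\le1-\delta$ at time $\tau$, for all $q\in U(\tau-)$.*

*Proof.* Fix $j$ and $q$, and condition on everything except $|z_{jq}|$. This fixes $U^{(j)}$. Let $\tau$ be one of its at most $P$ capture times, with $q\in U^{(j)}(\tau-)$. Negating row $j$ leaves every $\chi_{jr}$ unchanged, so we may assume $z:=z_{jq}>0$.

Call $z$ *bad* if the solution of $u'=F_j(u,U^{(j)})$ exists on $[0,\tau)$ and ends with $\chi_{jq}\in(1-\delta,1]$. Since $y_{jq}^{2-k}=z^{2-k}-a_qu$, the field $F_j$ increases with $z$. By comparison of solutions, so does $u(\tau)$.

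If $z<\tilde z$ are both bad, it follows that $1\ge(\tilde z/z)^{k-2}(1-\delta)$. So the bad values lie in an interval $[z_0,z_0/(1-\delta)]$, which has probability $O(\delta)$. A union bound over $mP^2$ choices finishes the proof. ∎

From now on we work on the events of both lemmas. The numbers $a_qz_{jq}^{k-2}$ are almost surely distinct, so captures occur one at a time. We denote the $n$-th capturing pair by $(j_n,q_n)$ and its time by $\tau_n$, with $\tau_0=0$.

## C Analysis of the Race

### C.1 Synchronization of the Clocks

Let $S_i=\sum_{q\in U}a_q^i$. Define a reference clock by
$$v(\tau)=\mu_k\int_0^\tau S_1\quad(k\text{ even}),\qquad v=\frac{\sqrt{\mu_{2k}}}\gamma(G-1),\ \ G(\tau)=\exp\Big(\gamma\int_0^\tau S_2\Big)\quad(k\text{ odd}).$$
The *front* $p=p(\tau)$ is defined by $a_p\Lambda v=1$, and $\bar p=\max(p,p_0)$. We only consider times at which $p\le P/4$.

**Lemma C.1 (Synchronization).** *Up to its capture time, every student satisfies*
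$$|u_j-\xi_jv|\le\rho\,\Xi\,v.\tag{C.1}$$
*Moreover:*

*(a) Teacher $q$ is alive if $q>(1+C\rho)p$, and has been captured if $q<(1-C\rho)p$.*

*(b) For alive $q$ and waiting $j$, we have $a_q\Lambda v\le2$ and $a_q|u_j|\le C\ell^{1-k/2}$.*

*(c) If $j$ captures $q$, then $|\xi_j|\ge c\,\Xi$ and $\xi_jz_{jq}^{k-2}>0$. Until that capture, $|\chi_{jr}|\le1/2$ for every alive $r\ne q$.*

*Proof.* As $\tau\downarrow0$ we have $u_j/v\to\xi_j+o(1)$, by Lemma B.1(c) when $k$ is even and by definition when $k$ is odd. So (C.1) holds for small $\tau$. We assume it on $[0,\tau]$, deduce (a)–(c), and then prove it with $\rho/2$ in place of $\rho$. Continuity then gives the lemma.

*Step 1: consequences of (C.1).* We have $\chi_{jq}=a_qv\,(\xi_jz_{jq}^{k-2}+O(\rho\Lambda))$. By (B.2) and Lemma B.1(a), a capture of $q$ requires $a_q\Lambda v\ge1-C\rho$. One of the students in Lemma B.1(b) is always waiting, so $a_q\Lambda v\le1+C\rho$ while $q$ is alive. This proves (a) and (b).

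It also shows that a capturing pair has $\xi_jz_{jq}^{k-2}\ge(1-C\rho)\Lambda$. Hence $R_{jq}\ge(1-C\rho)\ell$, and $z_{jr}^2\le C\rho\ell$ for $r\ne q$. With (b), this gives (c).

By (a), the largest alive weight satisfies $a_{\max}\asymp a_{\bar p}$, and $S_i\ge c\,\bar p\,a_{\max}^i$. Thus $\sqrt{S_{2i}}\le Cp_0^{-1/2}S_i$. For $1\le i\le3$ and $n\le4k$, Lemma B.1 now gives
$$\sum_{q\in U}a_q^iz_{jq}^n=(\mu_n+O(\ell^{-2}))S_i,\qquad \ell^{k+4}\!\!\sum_{q\in U,\ z_{jq}\text{ large}}\!\!a_q^i\le\ell^{-2}S_i.\tag{C.2}$$

Call an alive entry *critical* when $\chi_{jq}>1-1/\ell$. By (b), an entry that is not large has $|\chi_{jq}|\le C(|z_{jq}|/\sqrt\ell)^{k-2}\le1/2$. So only large entries can be critical. The second bound in (C.2) makes large, non-critical entries negligible in all the sums below.

*Step 2: even $k$.* Always $u_j'\ge\sum_Ua_qz_{jq}^k=(1-o(1))v'$. When no entry of the row is critical,
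$$u_j'\le\sum_Ua_qz_{jq}^k\big(1+Cz_{jq}^{k-2}/\ell\big)+\ell^{-2}S_1=(1+o(1))v'.$$
While a given entry is critical, the increasing function $u_j$ gains at most $2u_j(\tau)/\ell$. There are at most $4/\rho$ such entries. Hence $u_j=(1+o(1))v$.

*Step 3: odd $k$.* Let $\psi(\chi)=((1-\chi)^{-\kappa}-1)/\chi$, which is positive and has $\psi(0)=\kappa$. Then
$$u_j'=A+Hu_j,\qquad A=\sum_Ua_qz_{jq}^k,\qquad H=\sum_Ua_q^2z_{jq}^{2k-2}\psi(\chi_{jq}),$$
and $|A|\le\ell^{2k+1}\sqrt{S_2}$ by Lemma B.1(c).

Expand $\psi$ to first order and apply (C.2). The constant term contributes $\gamma S_2(1+O(\ell^{-2}))$. The linear term is a multiple of $u_j\sum_Ua_q^3z_{jq}^{3k-4}$, which is $O(\ell^{-2}S_2)$ because $3k-4$ is odd. For entries that are not large, the remainder is $O(\chi_{jq}^2)=O(z_{jq}^{2k-4}/\ell)$. Therefore
$$H=\gamma S_2(1+O(1/\ell))+H^{\rm cr},$$
where $H^{\rm cr}\ge0$ collects the remainders of the critical entries.

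If some entry is critical, then $|u_j|\ge c/(a_{\max}\ell^{k/2})$, so
$$\ell^{2k+1}\sqrt{S_2}=o(S_2|u_j|).\tag{C.3}$$
At such times $|u_j|$ is increasing and $(\log|u_j|)'\ge H^{\rm cr}$. So each entry is critical during a single time interval, on which $\log|u_j|$ gains at most $2/\ell$. Thus $\int H^{\rm cr}\le8/(\rho\ell)$. Since $\log G\le C\log P\le C\rho^2\ell$, variation of constants gives
$$u_j(\tau)=G(\tau)\int_0^\tau\frac{A(s)}{G(s)}\big(1+O(\rho^2)\big)\,ds .$$

Before $\tau_1$ we have $A=\sqrt{\mu_{2k}}\,\xi_j$ and $G(s)=e^{\gamma s}$. From $\tau_1$ on we have $p\ge p_0/2$, so $G\ge\sqrt{S_2}\,G\ge c\sqrt{p_0}/\Lambda\to\infty$. Hence the times $s\le\tau_1$ contribute $\xi_jv(1+O(\rho^2))$. The later times contribute at most
$$C\,G(\tau)\,\ell^{2k+1}\frac{\Lambda}{\sqrt{p_0}}\int_0^\tau S_2=o(v).$$
As $|\xi_j|\le2\Xi$, this proves (C.1) with $\rho/2$. ∎

### C.2 Sensitivity of One Clock

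Let $\tau_1<\dots<\tau_{N+1}$ be the captures made while $p\le P/4$. As long as all its alive $\chi_{jq}$ are at most $1-\delta/2$, a clock has speed $O_*(1)$. So there is $\delta_1\ge m^{-C}$ such that no $\chi_{jq}$ of a waiting student changes by more than $\delta/2$ during $[\tau_{n-1},\tau_{n-1}+2\delta_1]$. In particular $\tau_n\ge\tau_{n-1}+2\delta_1$. Put
$$\tau_n^\circ=\tau_{n-1}+\delta_1,\qquad\tau_{\max}=\tau_{N+1}^\circ .$$
By Lemma C.1(a), $p(\tau_{\max})\ge P/5$.

Between captures each clock solves an autonomous scalar equation, so it is monotone. Lemma B.2 therefore gives, for $\tau\le\tau_{\max}$,
$$\chi_{jq}\le1-\delta/2\quad\text{if $j$ is waiting and $q$ was alive at some time in }[\tau-\delta_1,\tau].\tag{C.4}$$
The only exception is the pair $(j_n,q_n)$ during $(\tau_n^\circ,\tau_n]$.

Let $\mathsf B(p)=p\,a_p$ for even $k$, and $\mathsf B(p)=p\,a_p\,\ell^{1-k/2}$ for odd $k$. Note that
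$$\partial_u\phi_{jq}=\kappa a_q^2z_{jq}^{2k-2}(1-\chi_{jq})^{-\kappa-1}>0 .$$

**Lemma C.2 (Sensitivity).** *We have $\tau_{\max}=O_*(1)$, and the following hold along the race.*

*(a) On any interval on which student $j$ satisfies (C.4), $\exp\int\partial_uF_j=O_*(1)$.*

*(b) For $1\le i<n\le N$ and $j=j_n$,*
$$\frac{\exp\int_{\tau_i}^{\tau_n^\circ}\partial_uF_j}{|F_j(\tau_n^\circ)|}\le\frac C{\mathsf B(p(\tau_i))}\left(\frac{p(\tau_n)}{p(\tau_i)}\right)^C.$$

*(c) For $n\le N$, we have $1/|F_{j_n}|=O_*(1)$ on $[\tau_n^\circ,\tau_n)$.*

*Proof.* For both parities $S_2\le Cv'/v$. For even $k$ this follows from $S_2\le a_{\max}S_1$ and Lemma C.1(b). Hence $\int_\tau^{\tau'}S_2\le C\log(p(\tau')/p(\tau))$. Also $\tau_1\le C\log P$, because $v(\tau_1)\le2/(\Lambda a_{p_0})$ and $p_0a_{p_0}^2\asymp1$. So $\int_0^{\tau_{\max}}S_2\le C\log P$. Since $S_2\ge a_P^2$, this gives $\tau_{\max}=O_*(1)$.

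For an alive $q$, let $B=F_j-\phi_{jq}$ be the contribution of the other teachers. By (C.2),
$$B\ge cS_1\quad(k\text{ even}),\qquad \operatorname{sgn}(u_j)B\ge cS_2|u_j|-2\ell^{2k+1}\sqrt{S_2}\quad(k\text{ odd}).\tag{C.5}$$

(a). By (C.2), the non-critical entries contribute at most $CS_2$ to $\partial_uF_j$. If $q$ is critical, then (C.3) and (C.5) show that $B$ has the same sign as $u_j$ and $\phi_{jq}$. Hence $\partial_u\phi_{jq}\le\kappa\chi_{jq}'/(1-\chi_{jq})$, whose integral is at most $\kappa\log(2/\delta)$. There are at most $4/\rho$ such entries.

(b). Take $q=q_n$. By Lemma C.1, $|u_j|\ge c\,\Xi v$, and $u_j$ has the sign of $\phi_{jq}$. So from $\tau_1$ on, (C.5) gives $\operatorname{sgn}(u_j)B\ge c\,\mathsf B(p)$. Let $B_0$ be the infimum of $|B|$ on $[\tau_i,\tau_n^\circ]$. Then $|\phi_{jq}|'\ge\partial_u\phi_{jq}\cdot(B_0+|\phi_{jq}|)$, so
$$\exp\int_{\tau_i}^{\tau_n^\circ}\partial_u\phi_{jq}\le\frac{B_0+|\phi_{jq}(\tau_n^\circ)|}{B_0}\le\frac{|F_j(\tau_n^\circ)|}{B_0}.$$
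By Lemma C.1(c), $\partial_uB\le CS_2$. Since $\mathsf B$ is a power function, (b) follows.

(c). For $n\ge2$ we have just shown $|F_{j_n}|\ge c\,\mathsf B(p)$. For $n=1$ we have $|F_{j_1}|\ge|F_{j_1}(0,Q)|\ge c$. ∎

### C.3 Stability of the Whole Race

We call $(j_n,q_n)$, $n\le N$, the *matched* pairs. A *$Y$-perturbed race* starts from $\tilde u_j=0$ and $\tilde U=Q$, and follows
$$\tilde u_j'=F_j(\tilde u_j,\tilde U)+r_j,\qquad\int|r_j|\,d\tau\le1/Y .$$
Only matched pairs are removed. Pair $n$ is removed at a time $\tilde\tau_n$ when $|y_{j_nq_n}(\tilde u_{j_n})|\ge Y/2$, and before this quantity exceeds $2Y$. The run stops at $\tau_{\max}$, or earlier if an unmatched pair that is still present reaches $\chi_{jq}(\tilde u_j)=1-\delta/4$.

**Proposition C.3 (Stability).** *If $Y$ exceeds a sufficiently large power of $m$, then every $Y$-perturbed race reaches $\tau_{\max}$, and $|\tilde\tau_n-\tau_n|\le Y^{-1/2}$ for all $n\le N$.*

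*Proof.* Let $\Delta_n=\tilde\tau_n-\tau_n$, and assume inductively that $|\Delta_i|\le Y^{-1/2}$ for all $i<n$. The exponents hidden in $O_*$ below do not depend on $n$.

*Step 1: a crude bound.* For $j\notin\{j_1,\dots,j_{n-1}\}$, the error $e=\tilde u_j-u_j$ satisfies
$$e'=h\,e+\big[F_j(\tilde u_j,\tilde U)-F_j(\tilde u_j,U)\big]+r_j ,$$
where $h\ge0$ is a difference quotient of $F_j(\cdot,U)$. Work on $[0,\tau_n^\circ]$. As long as $|e|\le Y^{-1/3}$ for all these students, (C.4) shows that there is no early stop or further removal, and that $h=\partial_uF_j(u_j,U)+O_*(Y^{-1/3})$. The bracket is then $O_*(1)$, and it vanishes outside a set of length $NY^{-1/2}$. So Lemma C.2(a) gives $e=O_*(Y^{-1/2})$, and by continuity this holds on the whole interval.

*Step 2: the next capture.* Let $j=j_n$, and let $u_*$ solve $\chi_{jq_n}(u_*)=1$. With $U=U(\tau_n^\circ)$, put $\mathcal T(u)=\int_u^{u_*}ds/F_j(s,U)$. Then $\tau_n=\tau_n^\circ+\mathcal T(u_j(\tau_n^\circ))$. Along the perturbed race, $\mathcal T(\tilde u_j)'=-1-r_j/F_j$. At removal, $|u_*-\tilde u_j|=|y_{jq_n}|^{2-k}/a_{q_n}=O_*(1/Y)$. By Lemma C.2(c) and the mean value theorem,
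$$\Delta_n=-e(\tau_n^\circ)/\hat F+O_*(1/Y),\qquad\hat F=(1+o(1))F_j(\tau_n^\circ).$$
In particular $\Delta_n=O_*(Y^{-1/2})$. Step 1 therefore remains valid for all other students up to $\tilde\tau_n$, so no other event intervenes.

Solving the equation for $e$ gives
$$|\Delta_n|\le\Big|\sum_{i<n}\int_{\tau_i}^{\tilde\tau_i}W_n(s)\,\phi_{jq_i}(\tilde u_j(s))\,ds\Big|+O_*(1/Y),\qquad W_n(s)=\frac{\exp\int_s^{\tau_n^\circ}h}{|\hat F|}.\tag{C.6}$$
The weight $W_n$ is positive and nonincreasing. Between $\tau_i$ and $\tilde\tau_i$ it satisfies the bound of Lemma C.2(b), up to a factor $2$.

*Step 3: blocks.* Let $P_b=(1+\rho)^b$. Let $\mathcal I_b$ be the set of indices $i\le n$ with $P_b\le p(\tau_i)<P_{b+1}$, and let $E_b^2=\sum_{i\in\mathcal I_b}\Delta_i^2$. By Lemma C.1(a), the teachers captured in block $b$ lie in the interval $(1\pm C\rho)P_b$. In particular $|\mathcal I_b|\le C\rho P_b$.

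Inequality (C.6) holds for every index $n'\le n$. Fix $b'\le b$, and put $\Theta=(P_b/P_{b'})^C$. We claim that the terms $i\in\mathcal I_{b'}$ of (C.6), viewed as a vector indexed by $n'\in\mathcal I_b$, have Euclidean norm at most $C\rho\,\Theta E_{b'}$. Below, $j=j_{n'}$, and the exponent in $\Theta$ may increase from line to line.

Suppose $k$ is even. By Lemma C.1(c), the $i$-th term is at most $C\Theta z_{jq_i}^k|\Delta_i|/P_{b'}$. Apply the Cauchy–Schwarz inequality, and Lemma B.1(c) for an interval. The sum over $i\in\mathcal I_{b'}$ is then at most $C\Theta(\rho/P_{b'})^{1/2}E_{b'}$. There are at most $C\rho P_b$ indices $n'$, so the claim follows.

Suppose $k$ is odd. By Lemma C.1(b) and (c),
$$\phi_{jq}=a_qz_{jq}^k+O\big(a_qz_{jq}^{2k-2}\ell^{1-k/2}\big).$$
The remainder contributes at most $C\Theta z_{jq_i}^{2k-2}|\Delta_i|/P_{b'}$, and is handled as in the even case.

The leading part is $\sum_iW_{n'}(s_i)\,z_{jq_i}^k\,\alpha_i$, where $\alpha_i=a_{q_i}\Delta_i$ and $s_i$ lies between $\tau_i$ and $\tilde\tau_i$. The $s_i$ increase with $i$. By Abel summation, this sum is at most $C\Theta M_j/\mathsf B(P_{b'})$ in absolute value, where
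$$M_j=\max_r\Big|\sum_{i\in\mathcal I_{b'},\,i\le r}z_{jq_i}^k\alpha_i\Big| .$$
An initial segment of $\mathcal I_{b'}$ is a disjoint union of dyadic intervals, at most one from each of at most $\ell$ scales. The Cauchy–Schwarz inequality and Lemma B.1(d) therefore give the Rademacher–Menshov bound
$$\sum_{n'\in\mathcal I_b}M_{j_{n'}}^2\le\ell\sum_{D\text{ dyadic}}\ \sum_{n'\in\mathcal I_b}\Big|\sum_{i\in D}z_{j_{n'}q_i}^k\alpha_i\Big|^2\le2\ell^{2k+2}P_b\,\|\alpha\|^2 .$$
So the leading part has norm at most $C\Theta\,\ell^{3k/2}p_0^{-1/2}E_{b'}=o(\Theta E_{b'})$. This proves the claim.

Summing over $b'$, we obtain
$$E_b\le C\rho\sum_{b'\le b}(1+\rho)^{C(b-b')}E_{b'}+O_*(1/Y).$$
Choose $\rho$ so that $C\rho\le1/4$ and $(1+\rho)^C\le2$. If $b_0$ is the first nonempty block, induction on $b$ gives $E_b\le4^{b-b_0}O_*(1/Y)$. There are at most $C\rho^{-1}\log P\le\log m$ blocks. Hence $|\Delta_n|=O_*(1/Y)\le Y^{-1/2}$, which closes the induction. Step 1 with $n=N+1$ shows that the run reaches $\tau_{\max}$. ∎

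## D Gradient Flow Analysis

An *approximate flow* is an absolutely continuous curve in $(\mathbb R\times\mathbb S^{d-1})^m$ that starts at the initialization and satisfies (B.1) up to an error of norm $d^{-2k}$. We consider it on any initial part of $[0,t_0\tau_{\max}]$.

We take $Y$ to be a power of $m$ that is large compared with all factors hidden in $O_*$. The notation $O_{**}$ hides a power of $Y$. Finally we take $C_0$ large, so that $O_{**}(\omega)\le\omega^{1/2}\le Y^{-2}$ wherever such a term appears.

Let $V_j=\operatorname{span}(\nu_j,e_q)$ if $(j,q)$ is matched, and $V_j=\operatorname{span}(\nu_j)$ if $j$ is in no matched pair. These spaces are mutually orthogonal. A matched pair *commits* when $|w_{jq}|$ first reaches $s_0:=Y\omega$. It is *settled* when $\|w_j-e_q\|+|b_j-a_q|=O_*(\omega^{k-1})$. Let $\tilde U$ be the set of uncommitted teachers.

**Induction Hypothesis D.1.** *For all $j$, we have $|b_j|\le2$ and $\operatorname{dist}(w_j,V_j)\le m^5\omega$.*

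Under this hypothesis, all overlaps between distinct students and all unmatched overlaps $w_{jq}$ are $O_*(\omega)$.

**Theorem D.2 (Approximate flows follow the race).** *Every approximate flow satisfies Induction Hypothesis D.1. Pair $n$ commits at time $t_0(\tau_n\pm Y^{-1/2})$. It is settled within a further time $t_0/Y$, and stays settled.*

### D.1 Convergence Guarantees

**Lemma D.3 (Fitting a teacher).** *While Induction Hypothesis D.1 holds, a committed pair $(j,q)$ is settled within time $O_*(s_0^{2-2k})$ and stays settled. After it commits, $|b_j|\le2a_q$, and $\operatorname{dist}(w_j,V_j)$ increases by at most $O_*(\omega/Y)$.*

*Proof.* Drop the indices and write $s=w_{jq}$. By the sign symmetry we may assume that $s=s_0$ at the commit time. From (B.1),
$$\dot b=\lambda\big(ag(s)-b+O_*(\omega^k)\big),\qquad\dot w=b\big[ag'(s)(e_q-sw)+O_*(\omega^{k-1})\big]+O(d^{-2k}).$$

Before the commit time, $|\dot s|=O_{**}(\omega^2)$. So the commit time exceeds $\lambda^{-1}k\log d$, and $s=(1+o(1))s_0$ throughout the preceding period of that length. Hence $b=(1+o(1))ag(s_0)$ at the commit time.

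Suppose $b\ge\frac12ag(s_0)$ and $s_0\le s\le1-\omega$. Then the signal dominates the errors, and
$$\dot s\ge\tfrac12\,b\,a\,g'(s)(1-s^2).$$
Together with the equation for $b$, this shows that the region $\{s\ge s_0,\ \frac12ag(s_0)\le b\le2a\}$ is invariant. Until $s$ reaches $1-\omega$,
$$\int b\,dt\le\int_{s_0}^{1-\omega}\frac{2\,ds}{ag'(s)(1-s^2)}=O_*(s_0^{2-k}).$$
By the lower bound on $b$, this phase lasts $O_*(s_0^{2-2k})$.

Afterwards $s\ge1-\omega$ persists, and $b\ge a/2$ after a time $O_*(1)$. Since $(w-e_q)\cdot(e_q-sw)=-\frac{1+s}2\|w-e_q\|^2$,
$$\tfrac d{dt}\|w-e_q\|\le b\big[-c\,a\|w-e_q\|+O_*(\omega^{k-1})\big].$$
So within a further time $O_*(\log d)$, first $w$ and then $b$ are within $O_*(\omega^{k-1})$ of their targets, and they remain there.

Finally, the term $bag'(s)(e_q-sw)$ does not increase $\operatorname{dist}(w,V_j)$. Until the pair is settled, this distance therefore grows by at most $O_*(\omega^{k-1})\int b\,dt=O_*(\omega Y^{2-k})$. ∎

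### D.2 Maintaining the Induction Hypothesis

**Lemma D.4 (Uncommitted students).** *While Induction Hypothesis D.1 holds, define for each uncommitted student*
$$\tilde u_j=k(k-2)\hat\sigma_k^2\,\omega^{k-2}\int_0^tc_j\,dt .$$
*(a) For $q\in\tilde U$, we have $w_{jq}/\omega=y_{jq}(\tilde u_j)+O_{**}(\omega)$.*

*(b) In the time $\tau=t/t_0$, we have $\tilde u_j'=F_j(\tilde u_j,\tilde U)+r_j$ with $\int|r_j|\,d\tau\le1/Y$.*

*(c) The part of $\dot w_j$ orthogonal to $\{e_q:q\in\tilde U\}$ has integrated norm $O_*(\omega/Y)$.*

*Proof.* Since $c_j=O_*(s_0^k)$, we have $|b_j|\le e^{-\lambda t}+O_*(s_0^k)$. Hence $\omega^{k-2}\int|b_j|\,dt=O_{**}(1)$. Integrating the first equation of (B.1) gives $\int(c_j-b_j)\,dt=O_*(1)$.

(a). If $q\in\tilde U$, then every student has overlap at most $s_0$ with $e_q$. So $y:=w_{jq}/\omega$ satisfies
$$\dot y=k\hat\sigma_k^2\omega^{k-2}b_j\big[a_qy^{k-1}+O_{**}(\omega)\big]+O(d^{-2k}/\omega).$$
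As long as $1/|y|=O_{**}(1)$, integration and Lemma B.1(e) give
$$y^{2-k}=z_{jq}^{2-k}-a_q\tilde u_j+O_{**}(\omega).$$
The right side is at most $m^{3k}+|\tilde u_j|+1$ in absolute value, so the bound on $1/|y|$ persists. In particular $y$ keeps its sign. Since $|y|\le Y$, we can solve for $y$, which gives (a).

(b), (c). We have $\tilde u_j'=c_j/(\hat\sigma_k^2\omega^k)$. By (a), the teachers in $\tilde U$ contribute $F_j(\tilde u_j,\tilde U)+O_{**}(\omega)$ to this quantity. The remaining terms of (B.1) are bounded as follows.

| Source | Contribution to $c_j$ | Contribution to the bracket in $\dot w_j$ |
|---|---|---|
| an uncommitted student $j'$ | $O_*(\omega^k)\,\lvert b_{j'}\rvert$ | $O_*(\omega^{k-1})\,\lvert b_{j'}\rvert$ |
| a settled pair | $O_*(\omega^{2k-2})$ | $O_*(\omega^{2k-3})$ |
| a committed pair that is not yet settled | $O_*(\omega^k)$ | $O_*(\omega^{k-1})$ |

The second row uses the cancellation between the teacher and its student, with the bounds on $g'$ and $g''$. By Lemma D.3, the third row is present for a total time $O_*(s_0^{2-2k})=t_0\,O_*(Y^{2-2k})$. Since $k\ge3$,
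$$\int|r_j|\,d\tau\le O_*(Y^{2-2k})+O_{**}(\omega)\le1/Y .$$

For (c), the projection in (B.1) adds $O_{**}(\omega^k)$ to the bracket. We multiply by $|b_j|$ and integrate. The third row gives $O_*(s_0^k\,\omega^{k-1}s_0^{2-2k})=O_*(\omega Y^{2-k})$. All other terms, including those containing $e^{-\lambda t}$, give $O_{**}(\omega^2)$. ∎

*Proof of Theorem D.2.* By Lemma B.1(e), the hypothesis holds strictly at time $0$. Suppose it holds up to a time $t_*$. By Lemma D.4(a) and (b), the clocks $\tilde u_j$ and the commit times form a $Y$-perturbed race up to $t_*/t_0$. We extend it beyond that time with $r_j=0$.

Proposition C.3 gives the commit times. It also shows that $\chi_{jq}(\tilde u_j)\le1-\delta/4$, and hence $|w_{jq}|\le m^4\omega$, for every unmatched pair in which both $j$ and $q$ are uncommitted.

Let $j$ be uncommitted. By Lemma D.4(c), the coordinate $w_{jq}$ moves by at most $\omega$ after $q$ commits. The component of $w_j$ orthogonal to the teachers also moves by at most $\omega$. So
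$$\operatorname{dist}(w_j,V_j)\le\big(m^2+1+\sqrt P\,(m^4+1)\big)\omega\le m^5\omega/2 .$$
By Lemma D.3, this distance grows by at most $\omega$ after $j$ commits. Finally $|c_j|\le1+o(1)$, so $|b_j|\le3/2$. Thus the hypothesis holds strictly at $t_*$, and by continuity it never fails. The settling time follows from Lemma D.3. ∎

## E Online SGD Dynamics

**Lemma E.1.** *If $C_0$ is large, then with probability at least $1-1/d$ over the samples, the SGD iterates up to time $t_0\tau_{\max}-1$ lie within $d^{-2k}$ of an approximate flow.*

*Proof.* Stop SGD when some $|b_j|$ exceeds $3$. Until then, the vector field $\mathcal H$ of (B.1) is bounded by $d$ and is $d$-Lipschitz. The stochastic gradient, including the factor $\lambda$, has $L^{16}$ norm at most $d$.

Normalizing $w-\eta h$ with $h\perp w$ moves it by at most $\eta^2\|h\|^2$. So each step is the sum of $\eta\mathcal H$, a martingale difference of $L^8$ norm $O(\eta d)$, and a remainder of $L^8$ norm $O(\eta^2d^2)$.

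Split the steps into blocks of length $\lceil\eta^{-1/2}\rceil$. There are at most $d^k\eta^{-1/2}$ blocks. By the Burkholder and Doob inequalities, the largest partial sum of the last two terms within a block has $L^8$ norm $O(d^2\eta^{3/4})$. It therefore exceeds $\eta^{5/8}$ with probability $O(d^{16}\eta)$. With probability at least $1-1/d$, this happens in no block.

On this event the iterates move by $O(d\eta^{1/2})$ within each block. Join the endpoints of consecutive blocks by constant-speed geodesics. The resulting curve has velocity $\mathcal H+O(\eta^{1/8}+d^2\eta^{1/2})$, so it is an approximate flow. By Theorem D.2, $|b_j|\le2$ at the end of each completed block. Hence SGD is not stopped during the next block, and by induction it is never stopped. ∎

## F Scaling Law Derivations

*Proof of Theorem 2.2.* We first compute the time $\tau(p)$ at which the front reaches $p$. By Lemma C.1(a), $S_i=(1+O(\rho))\sum_{q\ge\bar p}a_q^i$. If $c_0$ is small in terms of $\rho$ and $p\le2c_0P$, this gives
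$$S_i=(1+O(\rho))\frac{\bar p\,a_{\bar p}^i}{i\beta-1}\quad\text{if }i\beta>1,\qquad S_1=(1+O(\rho))\|a\|_1\quad\text{if }\beta<1 .$$
Recall that $v=Zp^\beta/\Lambda$.

- For even $k$ and $\beta<1$, we have $v=(1+O(\rho))\mu_k\|a\|_1\tau$.
- For even $k$ and $\beta>1$, the front reaches $p_0$ at time $O(1/\Lambda)$. Afterwards
$$d\tau=\frac{dv}{\mu_kS_1}=(1+O(\rho))\,\frac{\beta(\beta-1)}{\mu_k\Lambda}\,Z^2p^{2\beta-2}\,dp .$$
- For odd $k$, the front reaches $p_0$ at time $O(\ell)$. Afterwards $G$ is large, so
$$d\tau=(1+o(1))\frac{dv}{\gamma S_2\,v}=(1+O(\rho))\,\frac{\beta(2\beta-1)}\gamma\,Z^2p^{2\beta-2}\,dp .$$

We have $Z^2p^{2\beta-1}=1/(p\,a_p^2)\asymp(p/p_0)^{2\beta-1}$. So the time spent before $p_0$ is negligible once $p\ge\frac12p_0\log^{C_0}m$. In all three cases, integration gives $t_0\tau(p)=(1+O(\rho))T(p)$. Since $T$ is a positive power of $p$, the front is at $(1+O(\rho))p$ at time $T(p)$.

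Now apply Theorem D.2 and Lemma E.1. Captures are at least $2\delta_1$ apart, and $\delta_1\gg Y^{-1/2}$. So $\tilde U$ and $U$ differ in at most one teacher, and at most one committed pair is not settled. By Lemma C.1(a), these exceptional teachers have index $(1+O(\rho))p$.

For $\rho$ small in terms of $\varepsilon$, every $q\le(1-\varepsilon)p$ is therefore settled, and all other students have overlap $O_*(\omega)$ with it. Every $q\ge(1+\varepsilon)p$ is uncommitted, so its overlaps are $O(Y\omega)\le d^{-1/3}$. This proves (a) and (b).

For (c), we decompose $f_*-f$ in $L^2$. The teachers in $\tilde U$ are orthogonal and have total norm $\sqrt{S_2}+O(a_p)$. The uncommitted students and the settled pairs contribute $O_{**}(\omega)$. The unsettled pair, if there is one, contributes $O(a_p)$ by Lemma D.3. Since $a_p=O(p^{-1/2}\sqrt{S_2})$,
$$\mathcal L=\tfrac12(1+o(1))S_2=(1+O(\rho))\,\frac{p\,a_p^2}{2(2\beta-1)} .$$
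The total failure probability is at most $m^{-\rho/4}+1/m+1/d\le m^{-c_0}$. Gradient flow is itself an approximate flow, so the same proof covers it. ∎

*Proof of Proposition 2.3.* In cases (a) and (b), multiply Theorem 2.2(c) by $t=T(p)$. The factor $p\,a_p^2$ cancels. It remains to substitute $\mu_k=(k-1)!!$ and $k(k-2)\gamma=k^2(2k-3)!!$. In case (c), solve $t=T(p)$ for $p$ and use $p\,a_p^2=p^{1-2\beta}/Z^2$. ∎
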